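\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sc}{\mathscr{S}}
\newcommand{\cR}{\mathscr{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\title{Two-term asymptotics of the $\ell^1$ representational cost\\
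of Schwartz functions for shallow RePU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The representational cost of a function on $\R^d$ is the limit, as $\eps\to0$, of the least norm of a shallow network that approximates it within $\eps$ on the ball of radius $1/\eps$. For the activation $[t]_+^p$ and the $\ell^1$ norm of the outer weights, this limit is a known Radon-domain norm. We find the next term. For all $d\ge2$ and $p\ge1$ and every real Schwartz function $f$, the least norm falls short of its limit by $(\cA(f)+o(1))\,\eps^{4/(d+2p+3)}$. The coefficient $\cA(f)$ is a finite curvature integral over the hyperplanes at which the optimal outer weight changes sign. It is positive for the Gaussian and on an open dense set of Schwartz functions, so the exponent cannot be improved.
\end{abstract}

\section{Introduction}

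For very wide neural networks, the size of the weights is a more useful measure of complexity than the number of neurons \cite{Bach,Bartlett}. This point of view has led to exact descriptions, through the Radon transform,	of the functions that shallow networks of bounded norm can represent \cite{AG,OWSS,PN,SESS}.

A shallow network with the Rectified Power Unit (RePU) activation of integer order $p\ge1$ is a function
\begin{equation}\label{eq:net}
g(x)=\sum_{i=1}^k a_i[\scal{w_i}{x}-b_i]_+^p+c,\qquad w_i\in\Sph,\quad a_i,b_i,c\in\R .
\end{equation}
Its width $k$ is unrestricted, and its norm is $\sum_i|a_i|$. Let $R_\eps(f)$ be the least norm needed to approximate $f$ within $\eps$ on the ball of radius $1/\eps$. The representational cost of $f$ is $\lim_{\eps\to0}R_\eps(f)$. For smooth decaying $f$ it equals the $L^1$ norm of a filtered Radon transform $\mu_f$, which is the outer weight of the optimal infinite width network. Abdeljawad and Grohs \cite{AG} study this quantity for odd $d$ and $p$, and denote it by $\|f\|_{\cR}^p$.

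The formula describes networks of infinite accuracy. A network that is allowed an error can be cheaper, and we call $\|\mu_f\|_{L^1}-R_\eps(f)$ the \emph{saving}. Any quantitative version of the formula is an upper bound for the saving. In this paper we prove a lower bound for it, and show that the bound is asymptotically exact on Schwartz functions.

\subsection{Contributions}

Let $d\ge2$ and $p\ge1$ be integers of any parity, and put
\begin{equation}\label{eq:theta}
\theta=\frac{4}{d+2p+3}.
\end{equation}
Our main result, Theorem \ref{thm:main}, states that every real Schwartz function $f$ satisfies
\[
R_\eps(f)=\|\mu_f\|_{L^1}-\cA(f)\,\eps^{\theta}+o(\eps^\theta),\qquad 0\le \cA(f)<\infty .
\]
To describe the coefficient, write the simple zeros of $b\mapsto\mu_f(w,b)$ locally as graphs $b=\beta(w)$. Let $W=\nabla^2\beta+\beta I$, with derivatives taken on the sphere. The eigenvalues of $W$ are the signed radii of curvature of the envelope of the hyperplanes $\scal wx=\beta(w)$. Then
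\[
\cA(f)=\bigl(2\,p!\,(2\pi)^{(d-1)/2}\bigr)^{-\theta}\int_{\Sph}\sum_{\text{simple zeros}}
\kappa_\sigma\,|\partial_b\mu_f|^{1-\theta}\,|\det W|^{\theta/2}\,dw .
\]
Here $\sigma$ is the signature of $W$, and $\kappa_\sigma>0$ is the value of a univariate extremal problem (Theorem \ref{thm:1d}). We evaluate $\kappa_\sigma$ in closed form only for $d=3$, $p=1$ and definite $W$.

The coefficient is positive for the Gaussian and on an open dense subset of the Schwartz space (Proposition \ref{prop:generic}). For these functions, $R_\eps(f)$ comes within $\delta$ of the cost only when $\eps=O(\delta^{(d+2p+3)/4})$. Thus the convergence slows down with the dimension and with the power, even for entire functions.

The theorem makes no assumption on the zero set of $\mu_f$. This generality is needed: when $d$ is odd and $f\ne0$ has compact support, so does $\mu_f$, which then has zeros of infinite order. The main step is an estimate, proved by induction on scales, that holds uniformly over all weights with sufficiently many bounded derivatives (Proposition \ref{prop:uniform}).

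\subsection{Related work}

The limit of $R_\eps$ was identified for the ReLU by Savarese et al.\ \cite{SESS} when $d=1$, and by Ongie et al.\ \cite{OWSS} in higher dimensions. Radon-domain norms for higher powers appear in Parhi and Nowak \cite{PN} and in \cite{AG}. Ongie and Parhi \cite{OP} recently placed such limits in a general theory of lower semicontinuous relaxation. These are the closest results to ours, and they concern the first term of the expansion. We know of no earlier rate for this limit when $d\ge2$.

Exact representation on bounded sets is studied by Domingo-Enrich and Mroueh \cite{DM} and by Siegel and Xu \cite{SX}. Siegel \cite{Siegel} bounds the width needed for uniform accuracy $\eps$ at bounded norm. Yang and Zhou \cite{YZ} relate norm and accuracy on H\"older classes, including classes on which the norm must diverge. We ask instead how far below a finite cost the norm can go.

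Several of our tools are borrowed. Dual certificates are standard in convex regularization \cite{BO}. The saving comes from flattening the weight near its sign changes, much as the taut string flattens local extrema \cite{DK}. The decomposition into thin boxes goes back to Seeger, Sogge and Stein \cite{SSS}, and induction on scales by parabolic rescaling is familiar from restriction theory \cite{BD}. The auxiliary seminorm in Appendix \ref{app:uniform} is a form of Barron's variation with respect to half-spaces \cite{Barron}. The shape of our formula resembles the expansion of the volume of a floating body, whose second term is the affine surface area \cite{SW}.

\subsection{Organization of the Paper}

Section \ref{sec:nets} defines $R_\eps$ and $\mu_f$. Section \ref{sec:radon} collects what we need about the Radon transform and envelopes. Section \ref{sec:1d} treats the univariate problem. Section \ref{sec:main} proves the lower bound for the saving and states the main theorem. The matching upper bound is proved in the Appendix.

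\section{RePU neural networks at finite accuracy}\label{sec:nets}

Throughout, $d\ge2$, $n=d-1$, and $\theta$ is given by \eqref{eq:theta}. We write $\Sc$ for the real Schwartz functions on $\R^d$, and $\PP=\Sph\times\R$, with measure $dw\,db$. The accuracy $\eps$ determines a length $h$ by
\begin{equation}\label{eq:h}
h^2=\eps^\theta,\qquad\text{equivalently}\qquad \eps=h^{p+2+n/2}.
\end{equation}
We define
\begin{equation}\label{eq:Reps}
R_\eps(f)=\inf\Bigl\{\sum_i|a_i| \;:\; g \text{ as in \eqref{eq:net}},\ \ |g(x)-f(x)|\le\eps\text{ for }|x|\le1/\eps,\ \ g(0)=f(0)\Bigr\}.
\end{equation}

\begin{remark}\rm
The constraints in \eqref{eq:Reps} are those of \cite{AG,OWSS}. The objective is the total variation of the outer weights, which is the quantity that the $\cR$-norm measures. For $p=1$ it is the weight decay cost. For $p\ge2$, the paper \cite{AG} also considers $\sum_i|a_i|^{1/p}$. We make no claim about that objective, and our proofs do not use the results of \cite{AG}.
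\end{remark}

The Fourier transform is $\hat f(\xi)=\int f(x)e^{-i\scal x\xi}dx$. On $\PP$ it is taken in the variable $b$, and $\Lambda$ denotes the multiplier $|\tau|$. The Radon transform $\cR f(w,b)$ is the integral of $f$ over $\{\scal wx=b\}$, and its dual is $\cR^*G(x)=\int_{\Sph}G(w,\scal wx)\,dw$. For $f\in\Sc$ put
\[
F_f=\gamma_d\,\Lambda^n\cR f,\qquad \mu_f=\frac1{p!}\,\partial_b^{p+1}F_f,\qquad \gamma_d=\frac1{2(2\pi)^n}.
\]
For odd $d$ and $p$ we have $\mu_f=\pm\frac{\gamma_d}{p!}\partial_b^{d+p}\cR f$, as in \cite{AG}. A function $\Phi$ on $\PP$ is called \emph{symmetric} if $\Phi(-w,-b)=(-1)^{p+1}\Phi(w,b)$. Since $F_f$ is even, $\mu_f$ is symmetric.

The Fourier slice theorem gives $\hat F_f(w,\tau)=\gamma_d|\tau|^n\hat f(\tau w)$. Hence $f=\cR^*F_f$, and a dyadic decomposition in $\tau$ yields
\begin{equation}\label{eq:decay}
|\nabla_w^i\partial_b^jF_f(w,b)|\le C_{i,j}(1+|b|)^{-d-j}\qquad(i,j\ge0).
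\end{equation}

\begin{lemma}\label{lem:primal}
If $f,e\in\Sc$ and $\|e-e(0)\|_\infty<\eps$, then $R_\eps(f)\le\|\mu_f-\mu_e\|_{L^1}$. In particular $R_\eps(f)\le\|\mu_f\|_{L^1}$.
\end{lemma}

\begin{proof}
By \eqref{eq:decay} and integration by parts,
\[
(f-e)(x)=\int_\PP[\scal wx-b]_+^p\,(\mu_f-\mu_e)(w,b)\,dw\,db ,
\]
and $(1+|b|)^p(\mu_f-\mu_e)$ is integrable. Divide a large bounded part of $\PP$ into small cells, and move the signed mass of each cell to one of its points. The resulting networks have norm at most $\|\mu_f-\mu_e\|_{L^1}$ and converge to $f-e$ uniformly on balls. Finally choose $c$ so that $g(0)=f(0)$.
\end{proof}

\section{Radon transform and envelopes of hyperplanes}\label{sec:radon}

\subsection{The dual transform and certificates}

Let $G$ be a real function on $\PP$ with $\hat G\in C_c^\infty(\Sph\times(\R\setminus\{0\}))$. Fourier inversion in polar coordinates shows that
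\begin{equation}\label{eq:synth}
e=\cR^*G\in\Sc\qquad\text{and}\qquad F_e(w,b)=\tfrac12\bigl(G(w,b)+G(-w,-b)\bigr).
\end{equation}
This will produce the perturbations $e$ in Lemma \ref{lem:primal}. Bounds in the other direction use the adjoint of $f\mapsto\mu_f$. For real $\Phi\in C_c^\infty(\PP)$ let
\[
T\Phi=\frac{\gamma_d}{p!}\,\cR^*\{(-\partial_b)^{p+1}\Lambda^n\Phi\},\qquad\text{so that}\qquad
\int_{\R^d}f\,T\Phi=\int_\PP\mu_f\,\Phi\quad(f\in\Sc).
\]
The operator $T$ commutes with orthogonal maps, and $T\Phi$ depends only on the symmetric part of $\Phi$. For symmetric $\Phi$,
\begin{equation}\label{eq:That}
\widehat{T\Phi}(\tau w)=\frac{(-i\tau)^{p+1}}{p!}\,\hat\Phi(w,\tau).
\end{equation}

We use Helgason's range and support theorems \cite[Chapter I, Theorems 2.4 and 2.6]{Helgason} in the following form. Let $G\in C_c^\infty(\PP)$ be even and vanish for $|b|>\rho$. Suppose that, for each $k\ge0$, the function $\int G(w,b)b^k\,db$ is the restriction to $\Sph$ of a homogeneous polynomial of degree $k$. Then $G=\cR\varphi$ for a smooth $\varphi$ supported in $\{|x|\le\rho\}$.

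\begin{lemma}\label{lem:dual}
Let $\Psi\in C_c^\infty(\PP)$ be symmetric and vanish for $|b|>\rho$. Suppose that each $\Psi(\cdot,b)$ is a polynomial of degree at most $L$, and that $\int\Psi(w,b)b^k\,db=0$ for $k<L$. Then $T\Psi$ is supported in $\{|x|\le\rho\}$, is orthogonal to all polynomials of degree at most $p$, and satisfies
\[
\int T\Psi(x)\,[\scal wx-b]_+^p\,dx=\Psi(w,b).
\]
\end{lemma}

\begin{proof}
The function $G=(-\partial_b)^{p+1}\Psi/p!$ is even. Its $k$-th moment vanishes for $k<L$. For $k\ge L$ the moment is a polynomial of degree at most $k$ and parity $(-1)^k$, so it agrees on $\Sph$ with a homogeneous polynomial of degree $k$. Thus $G=\cR\varphi$ as above, and $\varphi=T\Psi$ by \eqref{eq:That}. Integration by parts gives $\int G(w,t)[t-b]_+^p\,dt=\Psi(w,b)$, and $\int G(w,t)t^j\,dt=0$ for $j\le p$. The functions $\scal wx^j$ with $j\le p$ span the polynomials of degree at most $p$.
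\end{proof}

\subsection{Envelopes}

For a smooth function $\beta$ on an open subset of $\Sph$, let
\[
X(w)=\nabla\beta(w)+\beta(w)w,\qquad W(w)=\nabla^2\beta(w)+\beta(w)I .
\]
Then $W$ is a symmetric operator on $w^\perp$ and $dX=W$. Where $\det W\ne0$, the map $X$ is locally an embedding onto a hypersurface with normal $w$. This is the envelope of the hyperplanes $\scal wx=\beta(w)$.

The signature $\sigma$ of $W$ is the number of positive eigenvalues minus the number of negative ones. Let $M_\sigma$ be the multiplier on $\R$ with symbol $|\tau|^{-n/2}e^{-i\pi\sigma\sgn(\tau)/4}$.

\begin{lemma}\label{lem:phase}
Let $W(w_0)$ be invertible, with signature $\sigma$. Then $w_0$ has a neighbourhood $U$ with the following property. Let $0\le\chi\in C_c^\infty(U)$, and let $g\in L^1(\R)$ satisfy $|\hat g^{(j)}(\tau)|\le C_{j,k}|\tau|^{d+p-j}(1+|\tau|)^{-k}$ for $\tau\ne0$ and all $j,k\ge0$. Put
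\[
I_h(x)=\int\chi(w)\,g\Bigl(\frac{\scal wx-\beta(w)}h\Bigr)dw .
\]
Then, as $h\to0$:
\begin{enumerate}
\item[(i)] $h^{-n/2}I_h\to0$ uniformly outside any neighbourhood of $X(\supp\chi)$;
\item[(ii)] $\limsup h^{-n/2}\|I_h\|_\infty\le(2\pi)^{n/2}\|M_\sigma g\|_\infty\,\sup\bigl(\chi|\det W|^{-1/2}\bigr)$;
\item[(iii)] $h^{-n/2-1}\|I_h\|_{L^1}\to(2\pi)^{n/2}\|M_\sigma g\|_{L^1}\int\chi|\det W|^{1/2}\,dw$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi_x(w)=\scal wx-\beta(w)$. Then
\[
I_h(x)=\frac1{2\pi}\iint\hat g(\tau)\chi(w)e^{i\tau\phi_x(w)/h}\,dw\,d\tau,\qquad x-X(w)=\phi_x(w)w+\nabla\phi_x(w).
\]
Outside a neighbourhood of $X(\supp\chi)$ we therefore have $|\phi_x|+|\nabla\phi_x|\ge c(1+|x|)$ on $\supp\chi$. Integration by parts in $(w,\tau)$ bounds the dyadic piece $|\tau|\sim2^j$ by $C_k2^{j(d+p+1)}(1+2^j(1+|x|)/h)^{-k}$ for every $k$. Summing over $j\in\mathbb Z$ gives
\[
|I_h(x)|\le Ch^{d+p+1}(1+|x|)^{-d-p-1}.
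\]
This proves (i), and shows that only points near $X(w_0)$ matter in (ii) and (iii).

Near $X(w_0)$ use the coordinates $x=X(w')+sw'$, whose Jacobian is $|\det(W(w')+sI)|$. The phase $\phi_x$ has the critical point $w'$, with value $s$ and Hessian $-(W(w')+sI)$. For $U$ small, stationary phase with parameters \cite[Section 7.7]{Hormander} gives
\[
\int\chi e^{i\lambda\phi_x}dw=e^{i\lambda s}\Bigl[\Bigl(\frac{2\pi}{|\lambda|}\Bigr)^{n/2}
\frac{e^{-i\pi\sigma\sgn(\lambda)/4}\,\chi(w')}{|\det(W(w')+sI)|^{1/2}}+r(x,\lambda)\Bigr],
\qquad|\partial_\lambda^jr|\le C_j|\lambda|^{-n/2-1-j}.
\]
The bounds on $r$ are trivial for $0<|\lambda|\le1$. For $\pm\lambda\ge1$ they hold because, by the Morse lemma and Parseval's identity, the bracket is $|\lambda|^{-n/2}$ times a smooth function of $(x,1/\lambda)$.

Thus the $j$-th derivative of $\tau\mapsto\hat g(\tau)r(x,\tau/h)$ is $O(h^{n/2+1}|\tau|^{p+n/2-j}(1+|\tau|)^{-k})$. Since $p+n/2>1$, we may integrate by parts twice, and obtain
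\[
I_h(x)=\frac{(2\pi h)^{n/2}\chi(w')}{|\det(W(w')+sI)|^{1/2}}\,M_\sigma g(s/h)+O\bigl(h^{n/2+1}(1+|s|/h)^{-2}\bigr).
\]
In the same way $M_\sigma g(t)=O((1+|t|)^{-2})$. Now (ii) follows, and (iii) follows after the substitution $s=ht$.
\end{proof}

\section{A univariate extremal problem}\label{sec:1d}

Near a simple zero, the weight looks like $\alpha t$ in the variable $t=(b-\beta(w))/h$. We ask how much of its $L^1$ norm a perturbation can remove, when the effect of that perturbation on the network is bounded.

Let $D_\sigma=\partial_t^{p+1}M_\sigma^{-1}$. Its symbol is
\[
m_\sigma(\tau)=(i\tau)^{p+1}|\tau|^{n/2}e^{i\pi\sigma\sgn(\tau)/4}.
\]
Let $\cV$ be the space of real functions $v$ with $\hat v\in C_c^\infty(\R\setminus\{0\})$. Let $\cP$ be the set of smooth $\psi:\R\to[-1,1]$ with $\psi(t)=\sgn t$ for large $|t|$.

We define $D_\sigma^*\psi$ by applying the multiplier $\overline{m_\sigma(\tau)}/(i\tau)$ to $\psi'$. For a large even $k$, this multiplier divided by $(1+\tau^2)^{k/2}$ lies in $H^1(\R)$, so it is the Fourier transform of an integrable function. Hence
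\begin{equation}\label{eq:Dstar}
\|D_\sigma^*\psi\|_{L^1}\le C\|\psi'\|_{W^{k,1}}.
\end{equation}

\begin{theorem}\label{thm:1d}
There are constants $\kappa_\sigma=\kappa_{-\sigma}\in(0,\infty)$, depending only on $d$, $p$ and $\sigma$, such that for all $\alpha\ne0$ and $E>0$,
\begin{align*}
\kappa_\sigma|\alpha|^{1-\theta}E^\theta
&=\sup\Bigl\{\int\bigl(|\alpha t|-|\alpha t-D_\sigma v(t)|\bigr)dt\;:\;v\in\cV,\ \|v\|_\infty<E\Bigr\}\\
&=\inf\Bigl\{|\alpha|\int\bigl(|t|-t\psi(t)\bigr)dt+E\,\|D_\sigma^*\psi\|_{L^1}\;:\;\psi\in\cP\Bigr\}.
\end{align*}
\end{theorem}

\begin{proof}
Substituting $v=\sgn(\alpha)Ev_0(\cdot/\ell)$ and $\psi=\psi_0(\cdot/\ell)$, with $\ell=(E/|\alpha|)^{\theta/2}$, reduces both problems to $\alpha=E=1$. Let $\kappa_\sigma$ be the supremum in that case. The reflection $t\mapsto-t$ shows that $\kappa_\sigma=\kappa_{-\sigma}$.

Let $\mathcal C$ be the convex set of measurable $\psi$ with $|\psi|\le1$ and $J(\psi):=\int(|t|-t\psi)\,dt<\infty$. For $v\in\cV$,
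\[
\int(|t|-|t-D_\sigma v|)\,dt=\min_{\psi\in\mathcal C}\Bigl(J(\psi)+\int\psi\,D_\sigma v\Bigr),
\]
the minimum being attained at $\sgn(t-D_\sigma v)$. For $\psi\in\cP$ we have $\int\psi D_\sigma v=\int vD_\sigma^*\psi$. So the supremum is at most the infimum, which is finite by \eqref{eq:Dstar}.

The expression being minimized is affine in $v$, and convex and weak$^*$ lower semicontinuous in $\psi$. For $v=0$ its sublevel sets are weak$^*$ compact. Under these hypotheses the lopsided minimax theorem \cite[Chapter 6]{AE} provides $\psi_*\in\mathcal C$ with
\[
\kappa_\sigma=J(\psi_*)+\Gamma,\qquad\Gamma=\sup_{v\in\cV,\ \|v\|_\infty<1}\int\psi_*D_\sigma v .
\]
If $J(\psi_*)=0$, then $\psi_*=\sgn$ and hence $\Gamma>0$. Thus $\kappa_\sigma>0$.

It remains to approximate $\psi_*$ by elements of $\cP$. Let $\psi_\delta=\psi_**\varrho_\delta$, where $\varrho_\delta$ is an even, nonnegative, compactly supported mollifier. Since $\psi_*-\sgn\in L^1((1+|t|)dt)$, we have $J(\psi_\delta)\to J(\psi_*)$. For a fixed $S\in\cP$, we also have $\psi_\delta-S\in W^{k,1}$ for all $k$. Moreover,
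\[
\int vD_\sigma^*\psi_\delta=\int\psi_*D_\sigma(v*\varrho_\delta)\le\Gamma\|v\|_\infty\qquad(v\in\cV).
\]
The space $\cV$ is dense in $C_0(\R)$, because a finite measure whose Fourier transform vanishes off the origin is zero. Therefore $\|D_\sigma^*\psi_\delta\|_{L^1}\le\Gamma$.

Finally, let $0\le\zeta\le1$ be a smooth cutoff equal to $1$ near $0$. Then $S+\zeta(\cdot/\ell)(\psi_\delta-S)$ belongs to $\cP$. As $\ell\to\infty$, both terms of its objective converge to those of $\psi_\delta$, by dominated convergence and \eqref{eq:Dstar}.
\end{proof}

\begin{remark}\label{rem:kappa}\rm
If $d=3$, $p=1$ and $\sigma=\pm2$, then $D_\sigma=\pm\partial_t^3$ and $\kappa_\sigma=4/\sqrt3$. To see this, let $\ell^4=48$. Mollifications of $\psi(t)=\sgn(t)(1-[1-|t|/\ell]_+^2)$ give $\kappa_\sigma\le\ell^2/6+8/\ell^2=4/\sqrt3$.

Conversely, $v(t)=2[1-t^2/\ell^2]_+^2-1$ satisfies $|v|\le1$ and $v'''=t\mathbf 1_{|t|<\ell}-\frac{\ell^2}3(\delta_\ell-\delta_{-\ell})$. So every $\psi\in\cP$ obeys
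\[
J(\psi)+\|\psi'''\|_{L^1}\ge J(\psi)+\scal{v'''}{\psi}\ge\ell^2-\tfrac23\ell^2=4/\sqrt3 .
\]
\end{remark}

\section{The second term of the representational cost in higher dimension}\label{sec:main}

\begin{definition}\label{def:A}
Let $f\in\Sc$. A zero $(w,b)$ of $\mu_f$ is \emph{nondegenerate} if $\partial_b\mu_f(w,b)\ne0$ and the local solution $b=\beta(w)$ of $\mu_f=0$ has $\det W(w)\neq0$. Let $Z$ be the manifold of nondegenerate zeros. On $Z$, with $w$ as local coordinate, define
\[
\alpha=\partial_b\mu_f,\qquad E=\frac{|\det W|^{1/2}}{2\,p!\,(2\pi)^{n/2}},\qquad
d\cA=\kappa_\sigma|\alpha|^{1-\theta}E^\theta\,dw,\qquad\cA(f)=\int_Zd\cA .
\]
\end{definition}

The involution $\iota(w,b)=(-w,-b)$ preserves $Z$ and the map $X$, and changes the sign of $W$. It therefore preserves $d\cA$.

\begin{proposition}\label{prop:generic}
The set of $f\in\Sc$ with $\cA(f)>0$ is open and dense, and it contains $e^{-|x|^2/2}$.
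\end{proposition}

\begin{proof}
We have $\cA(f)>0$ if and only if $Z\ne\emptyset$. This condition is open by the implicit function theorem.

For density, let $f\in\Sc$. Since $\int\mu_f(w,b)\,db=0$, the weight has a zero $(w_0,b_0)$. Choose $\beta$ with $\beta(w_0)=b_0$ and $\det W(w_0)\ne0$. Choose $g\in\cV$ with $g^{(p+1)}(0)=0\neq g^{(p+2)}(0)$, and a cutoff $\chi$ of small support equal to $1$ near $w_0$. By \eqref{eq:synth}, the weight of $e=\cR^*\{\chi(w)g(b-\beta(w))\}$ has a nondegenerate zero at $(w_0,b_0)$.

A zero of a function $\mu$ at this point is nondegenerate exactly when $(\partial_b\mu)^{3n+1}\det W\ne0$. By implicit differentiation, this expression is a homogeneous polynomial in the first and second derivatives of $\mu$. Hence $\cA(f+se)>0$ for all but finitely many $s$.

For the Gaussian, $\mu_f=\mu(b)$, where $\hat\mu$ is a multiple of $\tau^{p+1}|\tau|^ne^{-\tau^2/2}$. Thus $\mu''+b\mu'+(d+p+1)\mu=0$, and all zeros of $\mu$ are simple. Since $\int\mu=\int b\mu=0$, there are at least two zeros. At a zero $b_0\ne0$ the operator $W=b_0I$ is invertible.
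\end{proof}

\subsection{The lower bound and its sharpness}

\begin{proposition}\label{prop:lower}
For every $f\in\Sc$, we have $\liminf_{\eps\to0}\eps^{-\theta}\bigl(\|\mu_f\|_{L^1}-R_\eps(f)\bigr)\ge\cA(f)$.
\end{proposition}

\begin{proof}
We may assume that $\cA(f)>0$. Fix $0<A<\cA(f)$ and $0<\delta<1$.

\emph{Step 1: choice of patches.} By Theorem \ref{thm:1d} and continuity, each point of $Z$ lies in a patch $\{(w,\beta(w)):w\in U\}$ with three properties. Lemma \ref{lem:phase} applies to $U$; the map $X$ is an embedding on $U$; and a single $v\in\cV$ satisfies
\begin{equation}\label{eq:patch}
\|v\|_\infty<E,\qquad\int\bigl(|\alpha t|-|\alpha t-D_\sigma v|\bigr)dt\ge(1-\delta)\kappa_\sigma|\alpha|^{1-\theta}E^\theta
\qquad\text{throughout }U .
\end{equation}
Countably many such patches cover $Z$.

Suppose that two points $(w,b)\ne\pm(w',b')$ of $Z$ have the same image $x$ under $X$. Then $w\ne\pm w'$, because $b=\scal wx$ and $b'=\scal{w'}x$. So the two envelopes cross transversally at $x$. Such points form a null subset of $Z$, and so does $X^{-1}(0)$.

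By inner regularity there are finitely many compact sets $P_j$, each inside one patch and avoiding these null sets, such that the sets $P_j$ and $\iota P_j$ are all disjoint and $2\sum_j\int_{P_j}d\cA>A$. The sets $X(P_j)$ are then disjoint and do not contain $0$. Let $U_j,\beta_j,\sigma_j,v_j$ be the data of the patch containing $P_j$. Choose $\chi_j\in C_c^\infty(U_j)$, with $0\le\chi_j\le1$ and $\chi_j=1$ on the projection of $P_j$. Take the supports so small that these separation properties persist for the graphs over $\supp\chi_j$.

\emph{Step 2: the perturbation.} With $h$ as in \eqref{eq:h}, put
\[
e(x)=2\,p!\,h^{p+2}\sum_j\int\chi_j(w)\,(M_{\sigma_j}^{-1}v_j)\Bigl(\frac{\scal wx-\beta_j(w)}h\Bigr)dw .
\]
Lemma \ref{lem:phase}(i),(ii) and the separation of the envelopes give $e(0)=o(\eps)$ and
\[
\limsup_{\eps\to0}\ \eps^{-1}\|e\|_\infty\le\max_j\ \max_{\supp\chi_j}\frac{\|v_j\|_\infty}{E}<1 .
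\]
So Lemma \ref{lem:primal} applies for small $\eps$. By \eqref{eq:synth},
\[
\mu_e=\sum_j\bigl(\nu_j+(-1)^{p+1}\nu_j\circ\iota\bigr),\qquad
\nu_j(w,b)=h\,\chi_j(w)\,(D_{\sigma_j}v_j)\Bigl(\frac{b-\beta_j(w)}h\Bigr).
\]

\emph{Step 3: the saving.} Up to errors that are $O(h^3)$ in $L^1$, the summands of $\mu_e$ are supported in fixed disjoint neighbourhoods of their graphs. Substitute $b=\beta_j(w)+ht$ there. Since $\bigl||\mu_f|-|\mu_f-\nu_j|\bigr|\le|\nu_j|$, dominated convergence yields
\[
h^{-2}\bigl(\|\mu_f\|_{L^1}-\|\mu_f-\mu_e\|_{L^1}\bigr)\longrightarrow
2\sum_j\iint\bigl(|\alpha t|-|\alpha t-\chi_jD_{\sigma_j}v_j|\bigr)\,dt\,dw .
\]
The integrand is concave in the value of $\chi_j$ and vanishes when $\chi_j=0$. So it is at least $\chi_j$ times its value at $\chi_j=1$. By \eqref{eq:patch}, the limit is at least $(1-\delta)A$. Let $\delta\to0$ and $A\to\cA(f)$.
\end{proof}

Our main result says that, to leading order, no network saves more. Its proof is completed in Appendix \ref{app:proof}.

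\begin{theorem}\label{thm:main}
Let $d\ge2$ and $p\ge1$ be integers, and let $f$ be a real Schwartz function on $\R^d$. Then $\cA(f)<\infty$ and
\[
\lim_{\eps\to0}\ \frac{\|\mu_f\|_{L^1}-R_\eps(f)}{\eps^{4/(d+2p+3)}}=\cA(f).
\]
The same holds if the condition $g(0)=f(0)$ is dropped from \eqref{eq:Reps}, and if any space of polynomials of degree at most $p$ is added to the networks free of charge.
\end{theorem}

In particular, the unregularized monomial units of \cite{AG} change neither term of the expansion.

\begin{remark}\rm
Take $d=3$, $p=1$ and $f=e^{-|x|^2/2}$. Then $\mu_f=-\frac1{4\pi}(b^4-6b^2+3)e^{-b^2/2}$, and Remark \ref{rem:kappa} gives
\[
\|\mu_f\|_{L^1}-R_\eps(f)\sim16\Bigl(\frac23\Bigr)^{1/4}\sum_\pm\bigl(3\pm\sqrt6\bigr)^{1/2}e^{-(3\pm\sqrt6)/4}\ \sqrt\eps .
\]
The coefficient of $\sqrt\eps$ is about $18$, while $\|\mu_f\|_{L^1}$ is about $7$.
\end{remark}

\appendix
\part*{Appendix}

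\section{A bound that is uniform over all smooth weights}\label{app:uniform}

Here $\R^d$, with variable $u=(u',u_d)$, plays the role of a chart of $\PP$. Let $Q=[-1,1]^d$ and $N=d+p+7$. Write $\|\phi\|_{(k)}=\max_{j\le k}\sup_{2Q}\|D^j\phi\|$, using the operator norms of multilinear forms. The linear part of an affine map $A$ is denoted by $\dot A$. For $\phi\in C_c^\infty(\R^d)$ put
\[
q_\phi(\xi)=\int_\R\Bigl|\int_\R\tau|\tau|^n\hat\phi(\tau\xi)e^{i\tau y}\,d\tau\Bigr|dy,\qquad
\cN(\phi)=\int_{\Sph}q_\phi(\xi)\,d\xi .
\]

\begin{lemma}\label{lem:affine}
The seminorm $\cN$ is invariant under all invertible affine changes of variable. If $\supp\phi\subset Q$, then $\cN(\phi)\le C\|\phi\|_{(d+1)}$.
\end{lemma}

\begin{proof}
The function $q_\phi$ is even and homogeneous of degree $-d$, so $\cN(\phi)=d\operatorname{vol}\{q_\phi\ge1\}$. Also $q_{\phi\circ A^{-1}}(\xi)=|\det\dot A|\,q_\phi(\dot A^{\mathsf T}\xi)$, which gives the invariance. For $|\xi|=1$ and $\supp\phi\subset Q$, the function $\tau|\tau|^n\hat\phi(\tau\xi)$ has $H^1(\R)$ norm at most $C\|\phi\|_{(d+1)}$. This bounds the $L^1$ norm of its Fourier transform.
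\end{proof}

For $0\le\chi\in C_c^\infty(\R^d)$, a smooth real function $m$, and $z\in\R^d$, define
\[
\cF(\chi,m,z)=\inf\Bigl\{\int(\chi|m|-\phi m)\,du+\cN(\partial_z^p\phi)\;:\;\phi\in C_c^\infty,\ |\phi|\le\chi\Bigr\},
\qquad\partial_z=\scal z\nabla .
\]
This is subadditive and positively homogeneous in $\chi$. By Lemma \ref{lem:affine}, for an invertible affine $A$ and $M>0$,
\begin{equation}\label{eq:scale}
\cF(\chi,m,z)=\lambda\,\cF\bigl(\chi\circ A,\ M^{-1}m\circ A,\ \lambda^{-1/p}\dot A^{-1}z\bigr),\qquad\lambda=M|\det\dot A| .
\end{equation}
We shall prove that $\cF=O(|z|^{p\theta})$ for every smooth $m$. We begin with weights that have no critical zeros.

\begin{lemma}\label{lem:plates}
Let $\chi$ and $m$ be smooth, with $\supp\chi\subset Q$ and $\|\chi\|_{(N+1)},\|m\|_{(N+1)}\le C_0$. Suppose that $|m|+|\nabla m|\ge1/C_0$ on $\supp\chi$. If $G\in C_c^\infty(\R)$ or $G\in\cP$, then
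\begin{equation}\label{eq:plates}
\cN\bigl(\partial_z^p[\chi\,G(m/t)]\bigr)\le C(C_0,G)\,|z|^p\,t^{-p-n/2}\qquad(0<t\le1).
\end{equation}
If also $\chi\ge0$, then $\cF(\chi,m,z)\le C(C_0)|z|^{p\theta}$.
\end{lemma}

\begin{proof}
For $t$ bounded below, \eqref{eq:plates} follows from Lemma \ref{lem:affine}. So let $t$ be small, and suppose first that $G\in C_c^\infty$. The support of $\chi G(m/t)$ is covered by a bounded number of balls of fixed radius, on each of which some partial derivative of $m$ is bounded away from zero. Hence this support has volume $O(t)$ and meets $O(t^{-n/2})$ cubes of a grid of side $\sqrt t$.

Split $\chi G(m/t)$ by a smooth partition of unity on that grid. Let $u_0$ lie in the support of one piece. On that piece, $m(u)=\scal{\nabla m(u_0)}{u-u_0}+O(t)$. So the piece is supported in a box $A(Q)$ centred at $u_0$, with side $Ct$ along $\nabla m(u_0)$ and other sides $C\sqrt t$. By Taylor's formula, $\|t^{-1}m\circ A\|_{(N+1)}\le C$. Hence the piece composed with $A$ is bounded in $C^{N+1}$. By Lemma \ref{lem:affine} it contributes at most $C|\dot A^{-1}z|^p\le C|z|^pt^{-p}$. This proves \eqref{eq:plates} for $G\in C_c^\infty$.

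For $G\in\cP$, apply this case to $G(s)-G(s/2)$ at the scales $t,2t,4t,\dots$, and sum the geometric series.

For the last assertion, take $\phi=0$ if $|z|\ge1$. If $0<|z|<1$, take $\phi=\chi G(m/t)$ with a fixed $G\in\cP$ and $t^2=|z|^{p\theta}$. The volume bound gives $\int(\chi|m|-\phi m)=O(t^2)$, and $|z|^pt^{-p-n/2}=t^2$. For $z=0$, let $t\to0$.
\end{proof}

Next we cover the degenerate zeros by boxes whose total contribution is small. Let $\Omega\subset\R^d$ be open and $m\in C^N(\Omega)$. A \emph{bump} is a pair $(\omega,A)$. Here $A$ is an invertible affine map with $\|\dot A\|\le1$ and $A(2Q)\subset\Omega$, and $\omega\ge0$ is smooth and supported in $A(Q)$. Its \emph{price} is
\[
\|\omega\circ A\|_{(N+1)}\,\bigl(|\det\dot A|\,m_A\bigr)^{1-\theta}\,\|\dot A^{-1}\|^{p\theta},
\qquad m_A=\|m\circ A\|_{(N)}+\|\dot A\|^{N+1}.
\]
Its \emph{reduced price} is the smaller number obtained by replacing $\|\dot A^{-1}\|$ with $|\dot A^{-1}e_d|$.

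A compact set $S\subset\Omega$ is \emph{negligible} if the following holds. For every smooth $\omega\ge0$ and every $\delta>0$, there are finitely many bumps $(\omega_i,A_i)$ of total price less than $\delta$, such that $\sum_i\omega_i\le\omega$ with equality near $S$.

\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item[(i)] Every compact set on which $m$ and $\nabla m$ vanish is negligible.
\item[(ii)] Let $m$ be smooth, and let $S$ be a compact set of zeros of $m$. Suppose that at each point of $S$, either $\partial_dm=0$, or the local solution $u_d=\eta(u')$ of $m=0$ has $\det D^2\eta=0$. Then $S$ is negligible for the reduced price.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: localization.} A union of two negligible sets is negligible: apply the definition to the first set and $\omega$, and then to the second set and $\omega-\sum\omega_i$. The same argument and compactness give the following principle, for either price. Suppose that $S'\subset S$ are compact, that $S'$ is negligible, and that each point of $S\setminus S'$ has a negligible relative neighbourhood in $S$. Then $S$ is negligible.

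\emph{Step 2: parabolic boxes.} Suppose that, in some orthonormal coordinates, a compact set $S$ lies in the graph $u_d=\eta(u')$ of a $C^2$ function. For small $r$ and $a\in r\mathbb Z^n$ near the projection of $S$, let $l_a$ be the affine function tangent to $\eta$ at $a$. Put
\[
A_a(y)=\bigl(a+ry',\ l_a(a+ry')+C_1r^2y_d\bigr),\qquad\omega_a=\omega\cdot(\zeta\circ A_a^{-1}).
\]
Here $\zeta(y)=\zeta_1(y')\zeta_2(y_d)$ is supported in $Q$, both factors are smooth with values in $[0,1]$, the integer translates of $\zeta_1$ sum to $1$, and $\zeta_2=1$ on $[-\frac12,\frac12]$.

Keep the $O(r^{-n})$ boxes that meet $S$. For a large fixed $C_1$ we have $\sum\omega_a\le\omega$, with equality near $S$. Moreover $\|\dot A_a\|\le Cr$, $\|\dot A_a^{-1}\|\le Cr^{-2}$ and $|\det\dot A_a|=C_1r^{d+1}$. The definition of $\theta$ gives
\begin{equation}\label{eq:critical}
(d+3)(1-\theta)-2p\theta=n .
\end{equation}
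So each bump has price at most
\begin{equation}\label{eq:price}
Cr^n\,(m_{A_a}/r^2)^{1-\theta}.
\end{equation}

\emph{Step 3: proof of (i).} Let $S_j$ be the set of points of $S$ at which all derivatives of $m$ of order less than $j$ vanish. Let $S_2'$ be the set of points of $S$ at which $D^2m$ has rank at most one. We apply Step 1 along the chain of compact sets
\[
S_N\subset S_{N-1}\subset\dots\subset S_3\subset S_2'\subset S_2=S .
\]

For $S_N$, use a partition of unity on cubes of side $r$, and keep the $O(r^{-d})$ cubes that meet $S_N$. Each has $m_A\le Cr^N$. The total price is $O(r^{N(1-\theta)-(d+p)\theta})$. This tends to zero, because $N\ge10$, $\theta\le4/7$ and $(d+p)\theta<4$.

Near a point of $S_j\setminus S_{j+1}$ with $3\le j<N$, some derivative of $m$ of order $j-1$ has nonzero gradient. Its zero set is a $C^2$ hypersurface that locally contains $S_j$. The boxes of Step 2 have $m_A\le Cr^3$, so their total price is $O(r^{1-\theta})$.

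Near a point of $S_2'\setminus S_3$, use a hypersurface $Y=\{\partial_km=0\}$ with $\nabla\partial_km\ne0$. At each nearby $u_0\in S_2'$, the Hessian has rank one and its kernel is tangent to $Y$. So the quadratic Taylor polynomial of $m$ at $u_0$ is a bounded multiple of the squared distance to the tangent plane. On a box containing $u_0$, this polynomial contributes $O(r^4)$ to $m_A$, and the remainder contributes $O(r^3)$. The total price is again $O(r^{1-\theta})$.

Near a point of $S_2\setminus S_2'$, two first derivatives of $m$ have independent gradients. So $S_2$ lies locally in a $(d-2)$-dimensional submanifold of a hypersurface $Y$ as above. Only $O(r^{-n+1})$ boxes are kept, and each has $m_A\le Cr^2$. The total price is $O(r)$.

\emph{Step 4: proof of (ii).} We apply Step 1 along $S\cap\{\nabla m=0\}\subset S\cap\{\partial_dm=0\}\subset S$. The first set is negligible by (i).

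Near a zero with $\nabla m\ne0$ and $\partial_dm=0$, apply Step 2 to the hypersurface $\{m=0\}$. Then $m_A\le Cr^2$. Each box that is kept contains a point at which the original vector $e_d$ is tangent to the hypersurface. Hence $|\dot A^{-1}e_d|\le Cr^{-1}$, which improves \eqref{eq:price} by the factor $r^{p\theta}$. The total reduced price is $O(r^{p\theta})$.

Near a remaining point of $S$, the function $m$ is a smooth multiple of $u_d-\eta(u')$. Start with the partition of unity at scale $r$ in the variable $u'$. Keep the cubes that contain a point $a_0$ of the projection of $S$. On each of them, choose a null vector of $D^2\eta(a_0)$, and refine the partition to the scale $s=r^{3/2}$ in the $n-1$ directions orthogonal to it.

This gives $O(r^{1/2}s^{-n})$ rectangles of size $Cr\times s\times\dots\times s$. On each, $D^2\eta=D^2\eta(a_0)+O(r)$. So, after the rectangle is rescaled to unit size, $\eta$ differs from an affine function by $O(r^3)=O(s^2)$ in $C^N$. Build boxes of thickness $C_1s^2$ over the rectangles as in Step 2. They satisfy
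\[
|\det\dot A|\le Cr^{-1/2}s^{d+1},\qquad m_A\le Cs^2,\qquad\|\dot A^{-1}\|\le Cs^{-2}.
\]
By \eqref{eq:critical}, each has price $O(r^{-(1-\theta)/2}s^n)$. The total is $O(r^{\theta/2})$.
\end{proof}

\begin{proposition}\label{prop:uniform}
There is $K=K(d,p)$ such that, for all smooth $m$, all smooth $\chi\ge0$ supported in $Q$, and all $z\ne0$,
\[
\cF(\chi,m,z)\le K\,\|\chi\|_{(N+1)}\,\|m\|_{(N+1)}^{1-\theta}\,|z|^{p\theta}.
\]
\end{proposition}

\begin{proof}
For $s>0$, let $K(s)$ be the supremum of $|z|^{-p\theta}\cF(\chi,m,z)$ over $|z|\ge s$ and over all such $\chi,m$ with $\|\chi\|_{(N+1)},\|m\|_{(N+1)}\le1$. The choice $\phi=0$ shows that $K(s)<\infty$. By homogeneity and \eqref{eq:scale}, it suffices to bound $K(s)$ independently of $s$.

The admissible functions $m$ have compact closure in $C^N(2Q)$. For $m_0$ in this closure, apply Lemma \ref{lem:cover}(i) to $Q\cap\{m_0=0,\ \nabla m_0=0\}$, with $\omega=1$ and with $\Omega$ the interior of $2Q$. We obtain bumps $(\omega_i,A_i)$, $i\ge1$, of total price less than $2^{-N-2}$. Put $\omega_0=1-\sum_{i\ge1}\omega_i$. Then $|m_0|+|\nabla m_0|$ has a positive lower bound on $Q\cap\supp\omega_0$.

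Both properties persist in a $C^N$ neighbourhood of $m_0$. By compactness, finitely many systems of bumps serve all admissible $m$. Lemma \ref{lem:plates} therefore gives
\[
\cF(\chi\omega_0,m,z)\le C|z|^{p\theta},\qquad C=C(d,p).
\]

For $i\ge1$, let $M=\|m\circ A_i\|_{(N+1)}$, so that $M\le\min(1,m_{A_i})$. If $M=0$, then $\cF(\chi\omega_i,m,z)=0$. Otherwise apply \eqref{eq:scale}. Since $\lambda\le1$ and $\|\dot A_i\|\le1$, the new vector has length at least $|z|\ge s$. By Leibniz's rule,
\[
\cF(\chi\omega_i,m,z)\le2^{N+1}\,K(s)\,|z|^{p\theta}\cdot\operatorname{price}(\omega_i,A_i).
\]
Summing over $i$ gives $K(s)\le C+\frac12K(s)$. Hence $K(s)\le2C$.
\end{proof}

\section{The upper bound for the saving}\label{app:upper}

For $0\le\chi\in C_c^\infty(\PP)$ and a smooth real function $\mu$ on $\PP$, define
\[
\cG_\eps(\chi,\mu)=\inf\Bigl\{\int_\PP(\chi|\mu|-\Phi\mu)+\eps\|T\Phi\|_{L^1}\;:\;\Phi\in C_c^\infty(\PP),\ |\Phi|\le\chi\Bigr\}.
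\]
This is subadditive in $\chi$. We first identify it with $\cF$ in a chart.

On the hemisphere $w_d>0$, use the coordinates $u=(u',u_d)$ given by $w=(-u',1)/\langle u'\rangle$ and $b=u_d/\langle u'\rangle$, where $\langle u'\rangle=(1+|u'|^2)^{1/2}$. Then $dw=\langle u'\rangle^{-d}du'$. For $\Phi$ supported in this chart, put $\tilde\Phi=\langle u'\rangle^p\Phi$. The multiplier $(-\partial_b)^{p+1}\Lambda^n$ is homogeneous of order $d+p$, so
\[
T\Phi(x)=\frac{\gamma_d}{p!}\int\bigl((-\partial_d)^{p+1}\Lambda^n\tilde\Phi\bigr)(u',x_d-\scal{u'}{x'})\,du'
=\frac{\gamma_d}{2\pi p!}\int(-i\tau)^{p+1}|\tau|^n\,\widehat{\tilde\Phi}(\tau x',\tau)\,e^{i\tau x_d}\,d\tau .
\]
In the last expression the Fourier transform is taken in all $d$ variables. Since $\int q_\phi(x',1)\,dx'=\frac12\cN(\phi)$, it follows that $\|T\Phi\|_{L^1}=c_0\,\cN(\partial_d^p\tilde\Phi)$, with $c_0=\gamma_d/(4\pi p!)$. Consequently, for $\chi$ supported in the chart,
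\begin{equation}\label{eq:chart}
\cG_\eps(\chi,\mu)=\cF\bigl(\tilde\chi,\ m,\ (c_0\eps)^{1/p}e_d\bigr),\qquad m=\langle u'\rangle^{-d-p-1}\mu .
\end{equation}
Other hemispheres are handled by rotation, and cubes other than $Q$ by \eqref{eq:scale}.

In these coordinates, a graph $b=\beta(w)$ becomes $u_d=\eta(u')$, where $\eta(u')$ is the value at $(-u',1)$ of the $1$-homogeneous extension of $\beta$. At $w\in\Sph$, the Hessian of that extension is $W$ on $w^\perp$ and annihilates $w$. Hence $\det D^2\eta=0$ if and only if $\det W=0$. So the zeros in Lemma \ref{lem:cover}(ii) are exactly those that fail to be nondegenerate.

\begin{lemma}\label{lem:local}
For $f\in\Sc$ and $0\le\chi\in C_c^\infty(\PP)$, we have
$\limsup_{\eps\to0}\eps^{-\theta}\cG_\eps(\chi,\mu_f)\le\int_Z\chi\,d\cA$.
\end{lemma}

\begin{proof}
By subadditivity we may assume that $\chi$ is supported in one chart. Fix $\delta>0$.

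\emph{Step 1: degenerate zeros.} The zeros of $\mu_f$ in $\supp\chi\setminus Z$ form a compact set. Apply Lemma \ref{lem:cover}(ii) to this set, with $\omega=\tilde\chi$ and with $\Omega$ bounded. Then $\|m\circ A\|_{(N+1)}\le Cm_A$ for every bump, with $C$ depending only on $m$ and $\Omega$. By \eqref{eq:scale}, \eqref{eq:chart} and Proposition \ref{prop:uniform}, each bump contributes to $\cG_\eps$ at most $C\eps^\theta$ times its reduced price.

So $\chi=\chi'+\chi''$, with smooth nonnegative terms, where $\cG_\eps(\chi',\mu_f)\le\delta\eps^\theta$ and all zeros in $\supp\chi''$ belong to $Z$.

\emph{Step 2: localization.} Split $\chi''$ by a partition of unity, and denote one of the pieces again by $\chi$. If its support contains no zero, then $\Phi=\chi\sgn\mu_f$ gives $\cG_\eps=O(\eps)=o(\eps^\theta)$.

We can arrange that every other piece is supported so near a point of $Z$ that the following hold. The zero set there is a graph $b=\beta(w)$, Lemma \ref{lem:phase} applies to it, and a single $\psi\in\cP$ satisfies
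\begin{equation}\label{eq:psi}
|\alpha|\int(|s|-s\psi(s))\,ds+E\|D_\sigma^*\psi\|_{L^1}\le(1+\delta)\kappa_\sigma|\alpha|^{1-\theta}E^\theta
\end{equation}
along the graph. The last property follows from Theorem \ref{thm:1d} and continuity.

\emph{Step 3: nondegenerate zeros.} Put $t=b-\beta(w)$ and $\chi_\beta(w)=\chi(w,\beta(w))$. Take $\Phi=\sgn(\alpha)\,\chi\,\psi(t/h)$. By Taylor's formula,
\begin{equation}\label{eq:loss}
h^{-2}\int(\chi|\mu_f|-\Phi\mu_f)\longrightarrow\int\chi_\beta|\alpha|\,dw\int(|s|-s\psi(s))\,ds .
\end{equation}
For $\ell>1$ let $\psi_\ell=\psi-\psi(\cdot/\ell)\in C_c^\infty(\R)$. Near the graph write $\chi=\chi_\beta+t\chi^\flat$, with $\chi^\flat$ smooth and compactly supported. For small $h$,
\[
\sgn(\alpha)\,\Phi=\chi_\beta\,\psi_\ell(t/h)+h\,\chi^\flat\,(t/h)\,\psi_\ell(t/h)+\chi\,\psi(t/(\ell h)).
\]
Apply \eqref{eq:plates} in the chart, with $b-\beta(w)$ in place of $m$. The images under $T$ of the second and third terms have $L^1$ norms at most $C_\ell h^{1-p-n/2}$ and $C(\ell h)^{-p-n/2}$, where $C$ does not depend on $\ell$.

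The image of the first term is $\frac{\gamma_d}{p!}h^{-d-p}I_h$, where $I_h$ is formed with $\chi_\beta$ and $g=(-\partial)^{p+1}\Lambda^n\psi_\ell$. We have $M_\sigma g=D_\sigma^*\psi_\ell$, and its $L^1$ norm is at most $(1+\ell^{-p-n/2})\|D_\sigma^*\psi\|_{L^1}$. Also $\frac{\gamma_d}{p!}(2\pi)^{n/2}|\det W|^{1/2}=E$. Use Lemma \ref{lem:phase}(iii) and \eqref{eq:h}, and then let $\ell\to\infty$. This gives
\[
\limsup_{\eps\to0}\ h^{-2}\eps\|T\Phi\|_{L^1}\le\|D_\sigma^*\psi\|_{L^1}\int\chi_\beta E\,dw .
\]
Together with \eqref{eq:psi} and \eqref{eq:loss}, this bounds the contribution of the piece by $(1+\delta)\int_Z\chi\,d\cA$. Sum over the pieces and let $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof}

Write $\mu=\mu_f$. We sum the local bounds, and then modify the functions $\Phi$ so that their images under $T$ are supported in the ball of radius $1/\eps$.

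\medskip\noindent\emph{Step 1: summation over the bias.} Let $\sum_{j\ge0}\chi_j(b)=1$ be a smooth, even, nonnegative dyadic partition of unity. Thus $\supp\chi_j\subset\{|b|\le2^{j+1}\}$, the function $\chi_1$ vanishes near $0$, and $\chi_j(b)=\chi_1(2^{1-j}b)$ for $j\ge1$.

Replacing $\Phi(w,b)$ by $\Phi(w,b/B)$ multiplies $\|T\Phi\|_{L^1}$ by $B^{-p}$. By \eqref{eq:decay}, the functions $\mu^B(w,b)=B^{d+p+1}\mu(w,Bb)$, $B\ge1$, are bounded in $C^{N+1}$ near $\supp\chi_1$. Take $B=2^{j-1}$. A fixed finite partition of unity, \eqref{eq:chart} and Proposition \ref{prop:uniform} give
\[
\cG_\eps(\chi_j,\mu)=B^{-d-p}\,\cG_{\eps B^d}(\chi_1,\mu^B)\le CB^{-d-p+d\theta}\eps^\theta\le C2^{-j}\eps^\theta .
\]
The final bound holds for $j=0$ as well. By Lemma \ref{lem:local} and dominated convergence, the sum $\Sigma_\eps=\sum_j\cG_\eps(\chi_j,\mu)$ satisfies
\begin{equation}\label{eq:sum}
\Sigma_\eps\le C\eps^\theta\qquad\text{and}\qquad\limsup_{\eps\to0}\eps^{-\theta}\Sigma_\eps\le\cA(f).
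\end{equation}

From now on we use only the $O(\log(1/h))$ indices $j$ with $2^j\le1/h$. By \eqref{eq:decay} and $d+p\ge3$, the other indices contribute $O(h^3)$ to $\sum_j\int\chi_j|\mu|$. Choose $\Phi_j$, with $|\Phi_j|\le\chi_j$, within $h^3$ of the infimum that defines $\cG_\eps(\chi_j,\mu)$. Passing to the symmetric part, we may take $\Phi_j$ symmetric. Then
\begin{equation}\label{eq:before}
\sum_j\Bigl(\int\Phi_j\mu-\eps\|T\Phi_j\|_{L^1}\Bigr)\ge\|\mu\|_{L^1}-\Sigma_\eps-o(h^2).
\end{equation}

\medskip\noindent\emph{Step 2: smoothing in the direction.} Fix $j$, and put
\[
B=2^j,\qquad\nu=\frac1{16d},\qquad L=\Bigl\lceil\frac{h^{-1-\nu}}B\Bigr\rceil,\qquad
\tau_0=\frac{h^{2+2\nu}}B,\qquad\tau_1=\frac{h^{2+\nu}}B .
\]
The constants below do not depend on $j$. There is a polynomial $J_L$ of degree at most $L$, nonnegative on $[-1,1]$, with
\[
\int J_L(\scal w{w'})\,dw'=1,\qquad\int J_L(\scal w{w'})|w-w'|^2\,dw'\le CL^{-2}.
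\]
This is the Jackson kernel on the sphere \cite{NS}. Let $\Phi_j'$ be the convolution of $\Phi_j$ with $J_L$ in the variable $w$. It is symmetric, it is a polynomial of degree at most $L$ in $w$, and $|\Phi_j'|\le\chi_j$.

Convolutions with zonal kernels commute. So $T\Phi_j'$ is the convolution of $T\Phi_j$ with $J_L$ on each sphere $|x|=r$, and
\begin{equation}\label{eq:contract}
\|T\Phi_j'\|_{L^1}\le\|T\Phi_j\|_{L^1}.
\end{equation}
Convolution with $J_L$ changes a function on $\Sph$ by at most $CL^{-2}$ times its $C^2$ norm, because the linear Taylor term cancels by symmetry. Moving the convolution onto $\mu$ and using \eqref{eq:decay}, we get
\begin{equation}\label{eq:jackson}
\Bigl|\int(\Phi_j-\Phi_j')\mu\Bigr|\le CL^{-2}B^{-d-p}\le Ch^{2+2\nu}.
\end{equation}

\medskip\noindent\emph{Step 3: removing moments.} Let $\varrho$ be a smooth even probability density supported in $[-1,1]$, with $\hat\varrho\ge0$. Define $\Psi_j$ by
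\[
\hat\Psi_j(w,\tau)=H(\tau)\,\hat\Phi_j'(w,\tau),\qquad H(\tau)=\bigl(1-\hat\varrho(\tau/\tau_0)\bigr)^L .
\]
The function $H$ vanishes to order $2L$ at the origin. It is the Fourier transform of an even measure supported in $[-L/\tau_0,L/\tau_0]$. Since $2B+L/\tau_0\le\rho:=4h^{-3-3\nu}$, Lemma \ref{lem:dual} applies to $\Psi_j$ with this $\rho$. For small $h$ we have $\rho\le h^{-7/2}\le1/\eps$.

We now estimate $\Delta_j=\Phi_j'-\Psi_j$. We have $0\le1-H\le\min(1,L\hat\varrho(\tau/\tau_0))$. Because $\hat\varrho$ decays rapidly, $L\le2h^{-2}$ and $\tau_0=h^\nu\tau_1$, it follows that
\[
\int(1-H)|\tau|^k\,d\tau\le C_k\tau_1^{k+1}\qquad(k\ge0).
\]
Also $|\hat\Phi_j'|\le4B$. By Fourier inversion, \eqref{eq:That} and Plancherel's theorem,
\begin{equation}\label{eq:delta}
\|\Delta_j\|_\infty\le CB\tau_1=Ch^{2+\nu},\qquad\|T\Delta_j\|_{L^2}\le CB\tau_1^{p+1+d/2}\le Ch^2\tau_1^{d/2}.
\end{equation}
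The function $T\Psi_j$ is supported in $\{|x|\le\rho\}$. Apply the Cauchy--Schwarz inequality on that ball, and use \eqref{eq:contract}, $\rho\tau_1\le4h^{-1-2\nu}$ and $\eps\le h^{(d+5)/2}$. This gives
\begin{equation}\label{eq:L1}
\eps\|T\Psi_j\|_{L^1}\le\eps\|T\Phi_j\|_{L^1}+C\eps h^2(\rho\tau_1)^{d/2}\le\eps\|T\Phi_j\|_{L^1}+Ch^4 .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} Let $\Psi=\sum_j\Psi_j$. There are $O(\log(1/h))$ terms, so \eqref{eq:before}, \eqref{eq:jackson}, \eqref{eq:delta} and \eqref{eq:L1} give
\[
\|\Psi\|_\infty\le1+o(h^2),\qquad\int\Psi\mu-\eps\|T\Psi\|_{L^1}\ge\|\mu\|_{L^1}-\Sigma_\eps-o(h^2).
\]
Let $g$ be a network \eqref{eq:net} plus any polynomial of degree at most $p$, and suppose that $|g-f|\le\eps$ on $\{|x|\le1/\eps\}$. By Lemma \ref{lem:dual},
\[
\int\Psi\mu-\eps\|T\Psi\|_{L^1}\le\int g\,T\Psi=\sum_ia_i\Psi(w_i,b_i)\le(1+o(h^2))\sum_i|a_i| .
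\]
The error terms do not depend on $g$. Since $h^2=\eps^\theta$, we conclude that
\[
\|\mu\|_{L^1}-R_\eps(f)\le\Sigma_\eps+o(\eps^\theta).
\]
The first bound in \eqref{eq:sum} and Proposition \ref{prop:lower} now show that $\cA(f)<\infty$. The second bound in \eqref{eq:sum} and Proposition \ref{prop:lower} give the stated limit.

Step 4 allowed a free polynomial and did not use the condition $g(0)=f(0)$. The networks in Proposition \ref{prop:lower} satisfy that condition and use only a free constant. So the limit is the same for all the variants in the theorem.\qed

\end{document}
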